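# Refuting transitivity without finding a cycle

Claude

*Autonomous unpublished manuscript*

**Abstract** Sequential tests of weak stochastic transitivity in dueling bandits typically reject by exhibiting a preference cycle. We ask whether a learner can know that a cycle exists long before it can name one. It can, and under the low noise assumption we determine the largest possible gap up to logarithmic factors. Every test that rejects a relation after $N$ duels, averaged over relabelings of the arms, can be converted into one that returns a cycle after about $N^{4/3}$ duels. The exponent $4/3$ is optimal, even for learners that know the relation up to relabeling. We also obtain the dependence on the number $m$ of arms, which shows that the largest ratio between the two costs is about $m^{1/6}$. The polynomial gap disappears if all duels are equally noisy. Without the low noise assumption, the optimal exponent lies between $2$ and $3$.

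**Keywords** Dueling bandits · Stochastic transitivity · Sequential testing · Instance-wise complexity · Tournaments

## 1 Introduction

In the dueling bandits problem (Yue and Joachims 2009; Bengs et al. 2021), a learner repeatedly selects two of $m$ arms and observes the random winner of their duel. Many algorithms presuppose *weak stochastic transitivity* (WST), which says that the relation "wins more often than not" has no cycle.

Haddenhorst et al. (2021) introduced the problem of testing this assumption online. Both tests they construct estimate the directions of individual pairs and reject only if these estimates contain a cycle. The testing problem itself asks for less, namely a correct decision. The difference matters in applications: a rejection says that no ranking is consistent with the preferences, whereas a cycle identifies arms that are responsible. This leads to our question.

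> How much cheaper can it be to refute WST than to find a preference cycle?

A worst-case analysis cannot separate the two tasks, since for a fixed noise level both take $m^2$ duels up to logarithmic factors. We therefore compare them on each relation separately, with the arms labeled at random. Let $R$ be the optimal cost of refuting and $W$ the optimal cost of finding a cycle. The table gives the smallest exponent $a$ such that $W\le R^a$ always holds, up to logarithmic factors and, in the first two rows, a factor depending on the noise level.

| Assumption on the margins $\lvert q_{u,v}-1/2\rvert$ | Exponent | Theorems |
|---|---|---|
| Bounded away from zero and all equal | $1$ | 6.6 |
| Bounded away from zero (low noise) | $4/3$ | 5.1, 6.4 |
| Positive | between $2$ and $3$ | 7.1, 7.2 |

The second row is our main result. The gap arises because margins carry information about the identity of an arm. Using this information, a test can refute WST from *pairs* of arms that lie in different cycles. To exhibit a cycle, it needs *three* arms from the same one. Our upper bound shows that no other mechanism yields a larger gap.

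We review related work in Sect. 2, fix notation in Sect. 3 and define the problem in Sect. 4. The lower bound is given in Sect. 5 and the matching conversion in Sect. 6. Sect. 7 drops the low noise assumption. Detailed proofs are in the appendix.

## 2 Related work

For margins above $h$ and error probability $\gamma$, Haddenhorst et al. (2021) show that testing WST has worst-case sample complexity $m^2h^{-2}\ln\gamma^{-1}$, up to a factor $\ln m$. Their instance-wise lower bound at fixed confidence concerns transitive relations. For intransitive ones they invoke Degenne and Koolen (2019), whose results describe the limit $\gamma\to0$. The cost of locating a violation is a lower-order term in that limit. Tests on data collected in advance are studied by Iverson and Falmagne (1985), and more recently by Toyoda (2026) and Singh and Davidov (2026). We know of no earlier comparison between refuting WST and finding a cycle.

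In property testing, the corresponding distinction is between two-sided and one-sided error. Goldreich and Ron (2002) separate the two for cycle-freeness of undirected bounded-degree graphs. For hereditary properties of dense graphs, polynomial conversions go back to an argument of Alon (see Goldreich and Trevisan 2003). Total orders and directed acyclicity are tested by Ergün et al. (2000) and Bender and Ron (2002). Yoshida (2026) and Czumaj et al. (2026) give lower bounds for sparse digraphs.

These results concern the worst case over inputs that are $\varepsilon$-far from the property. A relation that can be refuted with $N$ duels may be only about $N^{-2}$-far from transitive, so guarantees in terms of this distance give nothing below $N^2$ in our problem.

Measuring complexity up to relabeling follows Afshani et al. (2017), Simchowitz et al. (2017) and Grossman et al. (2020). Ben-Eliezer et al. (2023) study subgraph detection in this model. They compare algorithms with and without knowledge of the instance, whereas we compare two tasks.

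We use several known ideas. The tournament underlying our lower bound is essentially the extremal example of Fox and Sudakov (2008), and our upper bound uses their inequality for cyclic triangles. Collision statistics appear in Goldreich and Ron (2000), and quicksort on tournaments in Ailon et al. (2008). Sect. 7 uses an Occam argument (Blumer et al. 1987).

## 3 Theoretical background

### 3.1 Dueling bandits

The arms form the set $[m]=\{1,\dots,m\}$, where $m\ge3$. A *relation* is a matrix $\mathbf Q=(q_{u,v})\in[0,1]^{m\times m}$ with $q_{u,v}+q_{v,u}=1$. A duel of distinct arms $u,v$ is won by $u$ with probability $q_{u,v}$, independently of the past. The *margin* of this pair is $|q_{u,v}-1/2|$.

For $h\in[0,1/2)$, let $\mathcal Q_m^h$ be the set of relations whose margins all exceed $h$. The case $h>0$ is the *low noise assumption*. We write $T^{\mathcal A}$ for the number of duels made by a possibly randomized algorithm $\mathcal A$. The letters $c,C$ and the $O$-notation refer to positive absolute constants.

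### 3.2 Weak stochastic transitivity

For $\mathbf Q\in\mathcal Q_m^0$, write $u\to v$ if $q_{u,v}>1/2$. These arcs form a tournament $G_{\mathbf Q}$, and $\mathbf Q$ is WST exactly if $G_{\mathbf Q}$ is acyclic. This splits $\mathcal Q_m^h$ into $\mathcal Q_m^h(\mathrm{WST})$ and $\mathcal Q_m^h(\neg\mathrm{WST})$.

Given a ranking $\sigma$, an arc $u\to v$ is *backward* if $\sigma$ puts $v$ before $u$. Let $\mathbf Q^\sigma$ be obtained by exchanging $q_{u,v}$ and $q_{v,u}$ for all backward arcs. Then $\mathbf Q^\sigma$ is WST and has the same margins as $\mathbf Q$.

## 4 Refuting and witnessing

We fix the error probability at $1/10$ throughout.

**Definition 4.1** A **test** on $\mathcal Q_m^h$ is an algorithm that terminates almost surely on $\mathcal Q_m^0$ and, for every $\mathbf Q\in\mathcal Q_m^h$, decides correctly between WST and $\neg$WST with probability at least $9/10$. It is **witnessing** if, for every $\mathbf Q\in\mathcal Q_m^h(\neg\mathrm{WST})$, with probability at least $9/10$ it returns $\neg$WST together with a list of distinct arms forming a cycle of $G_{\mathbf Q}$.

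An algorithm could have the labels of a cycle built in. To exclude this, we average over the relations $\pi\mathbf Q$ obtained by permuting the arms:
$$\bar T(\mathcal A,\mathbf Q):=\frac1{m!}\sum_\pi\mathbb E_{\pi\mathbf Q}[T^{\mathcal A}].$$

**Definition 4.2** For $\mathbf Q\in\mathcal Q_m^h(\neg\mathrm{WST})$, the **refutation cost** $R_h(\mathbf Q)$ is the infimum of $\bar T(\mathcal A,\mathbf Q)$ over all tests on $\mathcal Q_m^h$. The **witness cost** $W_h(\mathbf Q)$ is the infimum over all witnessing tests.

In both cases, the algorithm may be tailored to $\mathbf Q$ but must be correct on all of $\mathcal Q_m^h$. Since an algorithm can shuffle the arms itself, taking the maximum over $\pi$ would give the same costs. Clearly $R_h\le W_h$. In the other direction, the two costs are related through
$$\Phi_m(N):=\max\Big\{N,\ \big(N^2\min\{m,N^2\}\big)^{1/3}\Big\}.$$
This equals $N^{4/3}$ for $1\le N\le\sqrt m$, equals $(mN^2)^{1/3}$ for $\sqrt m\le N\le m$, and equals $N$ for $N\ge m$.

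## 5 Lower bounds for finding a cycle

**Theorem 5.1** *Let $h\in[0,1/4)$ and $6\le N\le m$. There is a relation $\mathbf Q\in\mathcal Q_m^h(\neg\mathrm{WST})$, with all margins in $\{1/4,1/2\}$, such that*
$$R_h(\mathbf Q)\le CN\ln^2N\qquad\text{and}\qquad W_h(\mathbf Q)\ge\Phi_m(N)/400 .$$

For instance, some relation can be refuted with $O(\sqrt m\ln^2m)$ duels, although finding any of its cycles takes $\Omega(m^{2/3})$.

The fast test rests on an inequality that involves only two arms at a time. For $\ell\ge3$, put $\lambda_\ell:=\cos(\pi/(\ell+1))<1$.

**Lemma 5.2** *Suppose $G_{\mathbf Q}$ is acyclic. If $(U,A)$ and $(U',A')$ are iid with any distribution on $[m]\times\mathbb Z_\ell$, then*
$$\mathbb P(A'=A+1,\ U\to U')\le\lambda_\ell\,\mathbb P(A'=A).\tag{1}$$

If $U$ is uniform on a cycle of length $\ell$ and $A$ is its position, both probabilities equal $1/\ell$, so (1) fails. We now build a relation with many such cycles, in which the cycle and the position of an arm can be read from its margins.

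Let $\ell\ge3$ and $t,s\ge1$ be integers with $2\ell ts\le m$, and let $\varepsilon\in(0,1/4]$. Put $b:=\lceil\log_2(\ell t+1)\rceil\le m/2$ and $B:=\lfloor m/(2b)\rfloor\ge m/(4b)$. Assign distinct nonzero codewords in $\{0,1\}^b$ to the pairs $(i,a)\in[t]\times\mathbb Z_\ell$.

The first $bB$ arms form $b$ consecutive *blocks* of size $B$. The last $\ell ts$ arms form $t$ consecutive *clusters*, and cluster $i$ is divided into groups $V_{i,a}$, $a\in\mathbb Z_\ell$, of size $s$. Define $\mathbf Q(\ell,t,s,\varepsilon)$ as follows:

- $q_{u,v}=3/4$ if $u\in V_{i,a}$ and $v\in V_{i,a+1}$.
- $q_{u,v}=1/2+\varepsilon$ for all other pairs $u<v$ within a cluster.
- $q_{u,v}=1$ if $u$ is in block $j$, $v\in V_{i,a}$, and bit $j$ of the codeword of $(i,a)$ is $1$.
- $q_{u,v}=3/4$ for all remaining pairs $u<v$.

Every cluster contains a cycle, and every cycle lies within a cluster. Our test repeats the following trial and rejects once the average score is significantly positive.

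**Algorithm 1** One trial, with parameters $k_0,k,L$

1. Draw $k_0$ arms independently and uniformly, and compare any two distinct ones by a majority of $L$ duels. For a drawn arm $u$, let $F(u)$ be the fraction of draws that equal $u$ or were found to beat it. For $j\in[b]$, let $r_j$ minimize $F(u)$ subject to $F(u)\ge(j-\frac12)B/m$. Choose $r_j$ arbitrarily if no drawn arm qualifies.
2. Draw $k$ further arms independently and uniformly. For each draw $u$, form a word whose bit $j$ is $1$ exactly if $r_j\ne u$ and $r_j$ wins all of $L$ fresh duels against $u$. If the word encodes $(i,a)$, give the draw the *name* $i$ and the *type* $a$. Otherwise leave it unnamed.
3. If no two draws share a name, return the score $0$. Otherwise take the lexicographically first pair of draw indices that do. Let $U,U'$ be their arms and $A,A'$ their types.
4. If $A'=A$, return $-\lambda_\ell$. If $A'=A+1$, $U\ne U'$, and $U$ wins at least $5L/8$ of $L$ fresh duels against $U'$, return $1$. Otherwise return $0$.

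On other relations, the names and types may be meaningless. This does not affect validity, because Lemma 5.2 holds for every distribution.

**Proposition 5.3** *Let $0\le h<\varepsilon$ and $x:=m/(\ell s\sqrt t)$. Then $R_h(\mathbf Q(\ell,t,s,\varepsilon))\le C\ell^{14}x\ln^2x$.*

Theorem 5.1 follows by taking $\ell=3$. The test needs two arms from a common cluster, which takes about $m/(s\,t^{1/2})$ draws. A cycle needs three, which takes about $m/(s\,t^{1/3})$. The details are in Appendix B.

## 6 From tests to witnessing tests

We now convert an arbitrary test $\mathcal A$ into a witnessing one, using $\mathcal A$ only as a black box.

An *$n$-run* of $\mathcal A$ draws a uniformly random enumeration $v_1,\dots,v_m$ of the arms and simulates $\mathcal A$ for at most $n$ duels. The $j$-th distinct label mentioned by $\mathcal A$ stands for $v_j$. By deferred decisions, this is $\mathcal A$ on a uniformly relabeled relation, cut off after $n$ duels. Its duels involve only the first $\min\{m,2n\}$ arms of the enumeration. The run *rejects* if $\mathcal A$ returns $\neg$WST within this budget.

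**Lemma 6.1** *Let $\mathcal A$ be a test on $\mathcal Q_m^h$, let $\mathbf Q\in\mathcal Q_m^h(\neg\mathrm{WST})$, and let $n\ge10\,\bar T(\mathcal A,\mathbf Q)$. An $n$-run on $\mathbf Q$ has the following properties.*

*(a) It rejects with probability at least $0.8$.*

*(b) For every fixed ranking, it duels a backward arc with probability at least $0.7$.*

*(c) It duels any fixed pair with probability at most $4n^2/m^2$.*

### 6.1 Graph-theoretical considerations

The first ingredient relates backward arcs to triangles. Up to the constant, its quadratic part is Lemma 1.3 of Fox and Sudakov (2008). We include a short proof for completeness.

**Lemma 6.2** *A tournament with $k$ vertices and $\tau$ cyclic triangles has a ranking whose number $f$ of backward arcs satisfies $\tau\ge\max\{f/2,\ f^2/(4k)\}$.*

The second ingredient is a partial quicksort. A *comparison* determines the arc between two arms. In this subsection, comparisons are assumed to be exact.

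A *pivot tree* on a set $V$ of arms has root $V$. An inner node $X$ has a pivot $z\in X$ and, from left to right, the children
$$\{v\in X:v\to z\},\qquad\{z\},\qquad\{v\in X:z\to v\}.$$
The nonempty leaves are called *cells*. Only the pivots are stored, and an arm is *located* in its cell with at most one comparison per level.

An arc $u\to v$ is *crossing* if the cell of $v$ lies to the left of the cell of $u$. A crossing arc yields a triangle. Indeed, let $z$ be the pivot at which $u$ and $v$ separate. Neither arm equals $z$, since that would give $v\to u$. Hence
$$u\to v\to z\to u.\tag{2}$$

For an integer $1\le K\le|V|$, the procedure $\mathrm{Grow}(V,K)$ starts from the root and performs $D:=\lceil5\ln(10K^2)\rceil$ rounds. In each round it draws $K$ arms independently and uniformly from $V$ and locates them. It then splits every cell that was hit, using the first arm drawn from that cell as pivot.

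**Lemma 6.3** *$\mathrm{Grow}(V,K)$ makes at most $KD^2$ comparisons. With probability at least $0.9$, all resulting cells have size at most $|V|/K$.*

### 6.2 The conversion

**Algorithm 2** Search for a triangle, with parameters $\mathcal A$ and $n$

1. Set $K:=\min\{m,\lceil20(n^2\min\{m,n^2\})^{1/3}\rceil\}$ and call $\mathrm{Grow}([m],K)$.
2. Perform an $n$-run of $\mathcal A$. Compare each pair that it dueled, and locate both arms. If the arc is crossing, return the triangle (2).
3. Select each arm independently with probability $K/m$. Give up if more than $10K$ arms are selected. Otherwise locate them. In every cell with exactly three selected arms, compare these three, and return them if they form a cycle.

The two search steps complement each other. If the test often duels crossing arcs, Step 2 succeeds. Otherwise, Lemma 6.1 forces many backward arcs inside the cells, however the cells are ranked internally. The cells then contain many triangles, and Step 3 finds one. Implementing comparisons by majority votes and doubling $n$ gives our main upper bound, proved in Appendix C.

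**Theorem 6.4** *Let $h\in(0,1/2)$. For every test $\mathcal A$ on $\mathcal Q_m^h$ there is a witnessing test $\mathcal A'$ such that, for every $\mathbf Q\in\mathcal Q_m^h(\neg\mathrm{WST})$ and $N:=\bar T(\mathcal A,\mathbf Q)$,*
$$\mathbb E_{\mathbf Q}[T^{\mathcal A'}]\le Ch^{-2}\,\Phi_m(N)\ln^3(N+2).$$
*In particular, $W_h(\mathbf Q)\le Ch^{-2}\,\Phi_m(R_h(\mathbf Q))\ln^3(R_h(\mathbf Q)+2)$.*

For fixed $h<1/4$, this is optimal up to logarithmic factors, by Theorem 5.1 when $N\le m$ and by $W_h\ge R_h$ when $N\ge m$.

**Corollary 6.5** *For $h\in(0,1/4)$ and $m\ge36$,*
$$\frac{c\,m^{1/6}}{\ln^2m}\le\sup_{\mathbf Q\in\mathcal Q_m^h(\neg\mathrm{WST})}\frac{W_h(\mathbf Q)}{R_h(\mathbf Q)}\le Ch^{-2}m^{1/6}\ln^3(m/h).$$

### 6.3 Equal margins

The relations in Theorem 5.1 have two distinct margins. One margin does not suffice for a polynomial gap, so the phenomenon is absent from the classical model in which every comparison errs with the same constant probability.

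**Theorem 6.6** *Let $h\in(0,1/2)$. If all margins of $\mathbf Q\in\mathcal Q_m^h(\neg\mathrm{WST})$ are equal, then*
$$W_h(\mathbf Q)\le Ch^{-2}R_h(\mathbf Q)\ln^3(R_h(\mathbf Q)+2).$$

## 7 Without the low noise assumption

For $h=0$, every cyclic triangle may contain an arc that is too expensive to verify. A witnessing test must then collect a long cycle, while Lemma 5.2 still needs only pairs. This widens the gap.

**Theorem 7.1** *For infinitely many $m$, some $\mathbf Q\in\mathcal Q_m^0(\neg\mathrm{WST})$ satisfies $R_0(\mathbf Q)\le C\sqrt m\ln^{16}m$ and $W_0(\mathbf Q)\ge m/400$.*

The gap nevertheless remains polynomial, however small the margins are.

**Theorem 7.2** *For every test $\mathcal A$ on $\mathcal Q_m^0$ there is a witnessing test $\mathcal A'$ such that, for every $\mathbf Q\in\mathcal Q_m^0(\neg\mathrm{WST})$ and $N:=\bar T(\mathcal A,\mathbf Q)$,*
$$\mathbb E_{\mathbf Q}[T^{\mathcal A'}]\le CN\min\{m,N^2\}\ln^3(N+2).$$

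Here we run $\mathcal A$ repeatedly on a random pool of $O(N^2)$ arms and verify the pairs it duels with randomly chosen precision. After enough runs, every ranking of the pool is contradicted by a verified arc. Both proofs are in Appendix D.

## 8 Conclusion

A test of weak stochastic transitivity can be polynomially faster than any method that finds a cycle. Under the low noise assumption, $\Phi_m$ describes the largest possible gap up to logarithmic factors. The gap comes from the sizes of the margins, even though WST depends only on the directions of the preferences.

For $h=0$ we have not determined the optimal exponent, only that it lies in $[2,3]$. We have also not optimized the logarithmic factors or the dependence on $h$. It would be interesting to know how the gap grows as $h$ tends to zero with $m$.

## Appendix A: Two reductions

An *alarm* is a procedure that keeps dueling until it stops with the decision $\neg$WST, which may never happen.

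**Lemma A.1** *Let $\mathcal S$ be an alarm that stops with probability at most $1/20$ on every relation in $\mathcal Q_m^h(\mathrm{WST})$. Then there is a test on $\mathcal Q_m^h$ making at most $2T^{\mathcal S}+1$ duels. The test is witnessing if $\mathcal S$ returns a list whenever it stops and, on every relation in $\mathcal Q_m^h$, returns a non-cycle with probability at most $1/20$.*

*Proof* Consider the algorithm that duels each pair until, after $j$ duels, its winning frequency differs from $1/2$ by more than $\sqrt{\ln(40m^2j^2)/(2j)}$. It decides according to the estimated tournament and returns a cycle if there is one. It terminates almost surely on $\mathcal Q_m^0$. By Hoeffding's inequality and a union bound, all its arcs are correct with probability at least $19/20$. Alternate its duels with those of $\mathcal S$ and adopt the first output. ∎

**Lemma A.2** *Let $\phi:(0,\infty)\to(0,\infty)$ be nondecreasing, with $2^{2/3}\le\phi(2x)/\phi(x)\le8$ for all $x$. Let $\mathcal F_n$, $n\in\mathbb N$, be procedures that return a list of arms or nothing. Suppose that, on every relation in $\mathcal Q_m^h$, the procedure $\mathcal F_n$*

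*(i) makes $O(\phi(n)\ln^3(n+2))$ duels in expectation, where $\phi(1)\ge1$, and*

*(ii) returns a non-cycle with probability at most $1/(400n)$.*

*Then there is a witnessing test with the following property. If $N\ge1/2$ and every $\mathcal F_n$ with $n\ge10N$ returns a cycle on $\mathbf Q$ with probability at least $1/3$, then the test makes $O(\phi(N)\ln^3(N+2))$ duels on $\mathbf Q$ in expectation.*

*Proof* For $n=1,2,4,\dots$, make one dummy duel and call $\mathcal F_n$ ten times. Stop at the first returned list. The probability of returning a non-cycle is at most $\sum_{r\ge0}10/(400\cdot2^r)=1/20$, so Lemma A.1 applies.

Let $n_0\le20N$ be the least power of two with $n_0\ge10N$, and put $M:=\phi(n_0)\ln^3(n_0+2)$. The stages up to $n_0$ cost $O(M)$ in total. Stage $2^jn_0$ is reached with probability at most $(2/3)^{10j}$ and then costs $O(8^j(j+1)^3M)$. Since $8(2/3)^{10}<1$, the sum is $O(M)=O(\phi(N)\ln^3(N+2))$. ∎

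We will apply this with $N=\bar T(\mathcal A,\mathbf Q)$, which is at least $0.7$ by Lemma 6.1(b).

## Appendix B: Proofs for Section 5

**Proof of Lemma 5.2** Let $p_a:=\mathbb P(A=a)$. Independently for each $a$, draw $U_a$ from the law of $U$ given $A=a$, choosing it arbitrarily if $p_a=0$. The left side of (1) equals
$$\mathbb E\sum_{a\in\mathbb Z_\ell}p_ap_{a+1}\mathbf 1\{U_a\to U_{a+1}\}.$$
By acyclicity, at least one indicator vanishes in every outcome. The sum is therefore at most $\frac12p^\top Pp$, where $P$ is the adjacency matrix of some path through the $\ell$ types. The largest eigenvalue of such a matrix is $2\lambda_\ell$. Hence the sum is at most $\lambda_\ell\sum_ap_a^2=\lambda_\ell\,\mathbb P(A'=A)$. ∎

**Proof of Proposition 5.3** Put $g:=(1-\lambda_\ell)/\ell$. Since $1-\cos y\ge2y^2/\pi^2$ on $[0,\pi]$, we have $g\ge\ell^{-3}$. Choose
$$k_0:=\lceil512b^3/g\rceil,\qquad k:=\lceil40x\rceil,$$
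and let $L$ be the least odd integer with $(k_0^2+kb+1)e^{-L/32}\le g/32$. Let $Z\in[-1,1]$ be the score of a trial.

*Transitive relations.* Fix any relation in $\mathcal Q_m^0(\mathrm{WST})$ and condition on Step 1. The $k$ triples (arm, name, type) are iid. Condition further on all names, counting "unnamed" as a value. This determines the pair selected in Step 3, if there is one. Its members $(U,A)$ and $(U',A')$ are then iid, with the conditional law given their common name.

If $U'\to U$, then $U$ passes the check in Step 4 with probability at most $e^{-L/32}$. Lemma 5.2 therefore gives
$$\mathbb EZ\le g/32.\tag{3}$$

*The constructed relation.* The following analysis does not depend on the labeling, so we use the original one. By Hoeffding's inequality, each decision based on $L$ duels fails with probability at most $e^{-L/32}$. This covers the bits in Step 2, the check of an arc of margin $1/4$ in Step 4, and those comparisons in Step 1 that involve a block arm. No other comparisons will matter. All these decisions are thus correct except with probability $g/32$.

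Let $H_j$ be the fraction of the $k_0$ draws that lie in the first $j$ blocks, with $H_0=0$. Since $B/(2m)\ge1/(8b)$, Chebyshev's inequality shows that
$$|H_j-jB/m|<B/(2m)\quad\text{for all }j\in[b],$$
except with probability $16b^3/k_0\le g/32$.

Suppose both events hold. Then $H_{j-1}<(j-\frac12)B/m<H_j$. Drawn arms before block $j$ have $F\le H_{j-1}$, the largest drawn arm of block $j$ has $F=H_j$, and drawn arms after block $j$ have $F>H_j$. Hence $r_j$ lies in block $j$.

Consequently, except with probability $g/16$, the score $Z$ equals the score $Z^*$ computed from the same $k$ draws with their true clusters, groups and arcs. Given that two draws share a cluster, the selected types are independent and uniform, so $Z^*$ has conditional mean $(1-\lambda_\ell)/\ell=g$.

Let $Y$ count the pairs of draws sharing a cluster, and put $\mu:=\ell s/m$, so that $k\mu\sqrt t\ge40$. Then $\mathbb EY\ge k^2t\mu^2/4$ and $\operatorname{Var}Y\le\mathbb EY+k^3t\mu^3$. Therefore
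$$\mathbb P(Y=0)\le\frac4{k^2t\mu^2}+\frac{16}{kt\mu}\le\frac12 ,$$
and
$$\mathbb EZ\ge g/2-2\cdot g/16=3g/8.\tag{4}$$

*The alarm.* Choose $j_0=O(\ell^6\ln\ell)$ with $\sum_{j\ge j_0}e^{-jg^2/128}\le1/20$. Perform independent trials, and stop at the first $j\ge j_0$ at which the average score is at least $g/4$. By (3) and Hoeffding's inequality, this alarm stops on a WST relation with probability at most $1/20$. By (4), it uses at most $j_0+1$ trials in expectation on the constructed relation.

A trial takes at most $(k_0^2+kb+1)L$ duels. Since $x\ge2\sqrt t$, we have $b,L=O(\ln(\ell x))$ and $k_0^2=O(\ell^6b^6)=O(\ell^7x)$. The expected total is $O(\ell^{14}x\ln^2x)$, and Lemma A.1 completes the proof. ∎

**Proof of Theorem 5.1** Take $\mathbf Q=\mathbf Q(3,t,s,1/4)$ and put $y:=m/(s\,t^{1/3})\ge6$. We first show that $W_h(\mathbf Q)\ge y/400$.

Let $\mathcal A$ be witnessing and put $n:=\lfloor10\,\bar T(\mathcal A,\mathbf Q)\rfloor$. By Markov's inequality, an $n$-run returns a cycle with probability at least $0.8$. Labels that first appear in the output are assigned the next arms of the enumeration. The first three arms of the cycle thus occur within the first $2n+3$ positions, and they lie in one cluster. A union bound gives
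$$0.8\le t\binom{3s}3\Big(\frac{2n+3}m\Big)^3\le4.5\Big(\frac{2n+3}y\Big)^3 .$$
Hence $2n\ge0.56y-3\ge0.06y$, so $\bar T(\mathcal A,\mathbf Q)\ge y/400$.

It remains to choose $t$ and $s$ with $6ts\le m$, $x\le2N$ and $y\ge\Phi_m(N)$.

If $N^2\le m$, take $t=\lfloor N^2/6\rfloor\ge N^2/12$ and $s=\lfloor m/(6t)\rfloor$. Then $6t\le m/s\le12t$, so $x\le4\sqrt t\le2N$ and $y\ge6t^{2/3}\ge N^{4/3}$.

If $N^2>m$, take $s=1$ and $t=\lceil m^2/(12N^2)\rceil$. Then $t\le\lceil m/12\rceil\le m/6$ and $x\le2N$. Moreover $t\le m^2/N^2$, so $y\ge(mN^2)^{1/3}$.

In both cases, Proposition 5.3 gives the bound on $R_h$. ∎

## Appendix C: Proofs for Section 6

**Proof of Lemma 6.1** Part (a) follows from correctness and Markov's inequality. For (b), fix a ranking $\sigma$. A run on $\mathbf Q^\sigma\in\mathcal Q_m^h(\mathrm{WST})$ rejects with probability at most $0.1$. The runs on $\mathbf Q$ and $\mathbf Q^\sigma$ can be coupled to agree until a backward arc is dueled, so this happens with probability at least $0.8-0.1$. For (c), both arms must occur within the first $2n$ positions of the enumeration. ∎

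**Proof of Lemma 6.2** Number the vertices so that their out-degrees satisfy $d_1\le\dots\le d_k$, and rank them as $k,k-1,\dots,1$. The backward arcs are the arcs $i\to j$ with $i<j$. The number of arcs leaving $\{1,\dots,r\}$ is
$$e_r:=\sum_{i\le r}\big(d_i-(i-1)\big)\ge0,\qquad e_0=e_k=0.$$
Counting transitive triples by their source gives $\tau=\binom k3-\sum_i\binom{d_i}2$ (Kendall and Babington Smith 1940). Using $\binom k3=\sum_i\binom{i-1}2$ and summation by parts, we obtain
$$2\tau=\sum_{i=1}^k\big((i-1)^2-d_i^2\big)=\sum_{r=1}^{k-1}e_r\,(d_{r+1}-d_r+1)\ge\sum_{r=1}^{k-1}e_r.\tag{5}$$
The last sum is the total length $\sum(j-i)$ of the backward arcs. At most $k$ arcs have any given length, so the $r$-th shortest has length at least $\max\{1,r/k\}$. Thus $2\tau\ge\max\{f,f^2/(2k)\}$. ∎

**Proof of Lemma 6.3** The depth never exceeds $D$, which gives the bound on comparisons. Call a cell *large* if its size exceeds $|V|/K$. Singletons are never large. Let $\Psi$ be the sum of $(|X|/|V|)^2$ over the large cells $X$.

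In one round, a large cell $X$ is hit with probability at least $1-1/e$, and its pivot is then uniform on $X$. By the first equality in (5), the squared out-degrees within $X$ sum to at most $|X|^3/3$. The same holds for the in-degrees. The squared sizes of the two outer children therefore sum to at most $\frac23|X|^2$ in expectation.

Each round thus multiplies $\mathbb E\Psi$ by at most $1-(1-1/e)/3<0.8$. After $D$ rounds, $\mathbb E\Psi\le1/(10K^2)$. A large cell forces $\Psi>K^{-2}$, so Markov's inequality gives the claim. ∎

**Proof of Theorem 6.4** We verify the hypotheses of Lemma A.2 for Algorithm 2, with $\phi=h^{-2}\Phi_m$.

Besides the run of $\mathcal A$, the algorithm makes at most
$$M:=KD^2+n(2D+1)+10K(D+1)$$
comparisons, whatever their outcomes. Implement each by a majority of $O(h^{-2}\ln(nM))$ fresh duels, so that it errs with probability at most $1/(400nM)$. Since $K=O(\Phi_m(n))=O(n^{4/3})$, condition (i) holds. Except with probability $1/(400n)$, the algorithm behaves as it would with exact comparisons, which gives (ii).

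Now let $n\ge10N$. It suffices to show that, with exact comparisons, a triangle is returned with probability at least $0.45$. By Lemma 6.3, it is enough to fix a tree whose cells have size at most $m/K$ and to prove a conditional success probability of at least $1/2$.

If the run duels a crossing arc with probability at least $1/2$, Step 2 suffices. Assume otherwise. Rank the cells from left to right, and rank each cell $X$ internally as in Lemma 6.2. Let $f_X$ and $\tau_X$ be its numbers of backward arcs and cyclic triangles, and let $f$ and $\tau$ be their sums over all cells.

Every backward arc is crossing or lies within a cell. Lemma 6.1(b) and (c) therefore give $4n^2f/m^2\ge0.2$, that is, $f\ge m^2/(20n^2)$. By the Cauchy–Schwarz inequality, $\sum_Xf_X^2/|X|\ge f^2/m$. Lemma 6.2 now yields
$$\tau\ge\max\Big\{\frac f2,\frac{f^2}{4m}\Big\}\ge\frac{m^3}{1600\,n^2\min\{m,n^2\}}.\tag{6}$$

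Since $f>0$, some cell is not a singleton, so $K<m$. With $p:=K/m$, the definition of $K$ and (6) give $\tau p^3\ge5$. As $|X|\le1/p$, the selected arms of $X$ form exactly one cyclic triple with probability
$$\tau_Xp^3(1-p)^{|X|-3}\ge\tau_Xp^3(1-p)^{1/p-1}\ge\tau_Xp^3/e .$$
These events are independent across cells, so none of them occurs with probability at most $e^{-5/e}<0.16$. More than $10K$ arms are selected with probability at most $0.1$. Step 3 therefore succeeds with probability greater than $1/2$.

This proves the first assertion. The second follows by taking the infimum over $\mathcal A$. ∎

**Proof of Corollary 6.5** For the lower bound, take $N=\sqrt m$ in Theorem 5.1. For the upper bound, use Theorem 6.4 and $\Phi_m(N)/N\le m^{1/6}$. Estimating all arcs shows that $R_h=O(m^2h^{-2}\ln m)$, which bounds the logarithmic factor. ∎

**Proof of Theorem 6.6** Fix a test $\mathcal A$ and put $k:=\min\{m,2n\}$. The procedure $\mathcal F_n$ draws a uniform $k$-subset $V$ of the arms and calls $\mathrm{Grow}(V,k)$. It then executes Step 2 of Algorithm 2, using an independent uniform enumeration of $V$ as $v_1,\dots,v_k$. Implementing comparisons as above gives conditions (i) and (ii) of Lemma A.2 with $\phi(n)=h^{-2}n$.

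Assume exact comparisons and $n\ge10\,\bar T(\mathcal A,\mathbf Q)$. Averaged over $V$, the run is an ordinary $n$-run, so it rejects with probability at least $0.8$. With probability at least $0.9$, all cells are singletons and define a ranking $\sigma$ of $V$.

Condition on $V$ and on such a tree. The $\sigma$-ranks of $v_1,\dots,v_k$ form a uniform permutation. As all margins are equal, the observations of $\mathcal A$ on $(\mathbf Q|_V)^\sigma$ have the same law as in an $n$-run on a WST relation on $[m]$ with that common margin. Such a run rejects with probability at most $0.1$. By coupling, the actual run rejects without dueling a backward arc with conditional probability at most $0.1$.

All backward arcs of $\sigma$ are crossing, so $\mathcal F_n$ succeeds with probability at least $0.8-0.1-0.1$. Apply Lemma A.2 and take the infimum over $\mathcal A$. ∎

## Appendix D: Proofs for Section 7

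Bounding the Kullback–Leibler divergence by the $\chi^2$-divergence gives, for $\eta^2\le10^{-3}$,
$$d_{\mathrm{KL}}\big(\tfrac12+\eta,\tfrac12-\eta\big)\le\frac{4\eta^2}{1/4-\eta^2}\le17\eta^2 .$$
The chain rule and Pinsker's inequality then yield the following fact.

**(F)** Suppose two relations differ only by reversing some arcs. Consider an algorithm with a bounded number of duels. If the squared margins of its duels on these arcs always sum to at most $10^{-3}$, then its transcripts under the two relations have total variation distance at most $\sqrt{0.017/2}<0.1$.

**Proof of Theorem 7.1** For $t\ge8$, take $\ell=\lceil\ln t\rceil$, $m=2\ell t$, $\varepsilon=1/(100m)$ and $\mathbf Q=\mathbf Q(\ell,t,1,\varepsilon)$. Here $x=2\sqrt t\le\sqrt m$, so Proposition 5.3 gives the bound on $R_0$.

Let $\mathcal A$ be witnessing and put $n:=\lfloor10\,\bar T(\mathcal A,\mathbf Q)\rfloor$. We may assume $n\le m$. An $n$-run on $\mathbf Q$ returns a cycle with probability at least $0.8$.

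Let $\mathbf Q'\in\mathcal Q_m^0(\neg\mathrm{WST})$ be obtained by reversing all arcs of margin $\varepsilon$. A cycle of $G_{\mathbf Q}$ that uses such an arc is not a cycle of $G_{\mathbf Q'}$. The run therefore returns a list of this kind with probability at most $0.1$ on $\mathbf Q'$. By (F), it does so with probability at most $0.2$ on $\mathbf Q$.

Every other cycle of $G_{\mathbf Q}$ consists of a whole cluster. With probability at least $0.6$, some cluster thus occurs within the first $2n+\ell$ positions of the enumeration. Hence
$$0.6\le t\Big(\frac{2n+\ell}m\Big)^\ell,\qquad\text{so}\qquad\frac{2n+\ell}m\ge\frac{0.6^{1/3}}e>0.3 .$$
Since $\ell\le m/16$, this gives $\bar T(\mathcal A,\mathbf Q)\ge m/400$. ∎

**Proof of Theorem 7.2** We construct procedures $\mathcal F_n$ for Lemma A.2 with $\phi(n)=n\min\{m,n^2\}$. Put
$$K:=\min\{m,400n^2\},\quad J:=\lceil10\ln(10\,K!)\rceil,\quad\delta:=\frac1{400n^2J},\quad c_0:=10^{-3}.$$

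*The procedure.* Fix a map $\kappa:[m]\to[K]$ whose fibers have size at most $\lceil m/K\rceil$. Draw a uniform sequence $z=(z_1,\dots,z_K)$ of distinct arms, called the *pool*. Define $\mathbf Q_z\in\mathcal Q_m^0$ as follows. If $\kappa(u)\ne\kappa(v)$, a duel of $u$ and $v$ is a real duel of $z_{\kappa(u)}$ and $z_{\kappa(v)}$. Within a fiber, the smaller index always wins.

Perform $J$ independent $n$-runs of $\mathcal A$ on $\mathbf Q_z$. For each real duel in these runs, draw an independent uniform $\theta\in(0,1]$ and set
$$\xi:=\sqrt{c_0\max\{\theta,1/(2n)\}}.$$
Duel the same real pair $\lceil2\xi^{-2}\ln(2/\delta)\rceil$ more times. If one arm wins at least a fraction $1/2+\xi/2$ of these duels, record the corresponding arc. Finally, return a cycle of recorded arcs if one exists.

*Cost and error.* We have $\mathbb E\xi^{-2}=(1+\ln2n)/c_0$. The expected cost is therefore $O(nJ\ln^2(n+2))$, which gives (i). By Hoeffding's inequality, every estimate has error less than its $\xi/2$, except with probability $nJ\delta=1/(400n)$. On this event, all recorded arcs are correct, which gives (ii). On the same event, an arc is recorded whenever its margin is at least the $\xi$ drawn for it.

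*Most pools are useful.* Let $n\ge10N$. If $K=m$, all fibers are singletons. Otherwise, two of the first $2n$ elements of a random enumeration share a fiber with probability at most $\binom{2n}2/K\le1/200$. Given that none do, their images form a uniform sequence of distinct real arms, after averaging over $z$.

By Lemma 6.1(a), a run on $\mathbf Q_z$ thus rejects with average probability at least $0.79$. Hence, with probability at least $1/2$ over $z$, its rejection probability is at least $1/2$. Fix such a pool.

*Every ranking is contradicted.* Fix a ranking $\sigma$ of the pool. Let $Y$ be the sum of squared margins over the real duels of one run that fall on backward arcs. Reversing these arcs turns $\mathbf Q_z$ into a WST relation, on which a run rejects with probability at most $0.1$.

For the analysis, abort the run just before a duel that would raise $Y$ above $c_0$. By (F), this modified run rejects on $\mathbf Q_z$ with probability at most $0.2$. The unmodified run therefore satisfies $\mathbb P(Y>c_0)\ge0.3$.

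Condition on a run with $Y>c_0$. Duels of squared margin below $c_0/(2n)$ contribute at most $c_0/2$ to $Y$. Each other backward duel, of margin $\eta$, has $\xi\le\eta$ with probability $\min\{1,\eta^2/c_0\}$. These events are independent and their probabilities sum to at least $1/2$. One of them thus occurs with probability at least $1-e^{-1/2}>1/3$.

So each run, with probability at least $0.1$, examines a backward arc with a value of $\xi$ not exceeding its margin. All $J$ runs fail to do so with probability at most $e^{-J/10}\le1/(10\,K!)$. By a union bound, with probability at least $0.9$ there is such an arc for every ranking of the pool.

If the estimates are also accurate, the recorded arcs are correct and are consistent with no ranking, so they contain a cycle. The overall success probability is at least $\frac12\cdot0.9-\frac1{400}>\frac13$, and Lemma A.2 applies. ∎
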